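# ON SINGLE-LEVEL REDUCTIONS OF TRILEVEL DYNAMIC OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how many auxiliary states are needed to replace the lower levels of a trilevel dynamic optimization problem by ordinary control constraints. The replacement must have bounded states and integrably bounded velocities, accept every optimal response, and certify $\epsilon$-optimality even when its states are slightly perturbed. For Lipschitz data and compact constraint sets, we show that the worst-case number of states has the exact order $\epsilon^{-d}$, where $d$ is an explicit function of the dimensions. A scalar example with an indefinite quadratic cost needs the order $\epsilon^{-1/2}$, and hence has no exact replacement of this kind.

*Key Words and Phrases:* trilevel dynamic optimization, single-level reduction, value function, lower bounds, matrix rigidity.

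## 1. Introduction

This paper concerns the trilevel dynamic optimization problem $(TDOP)$ of Shao (1999). Player A announces a measurable control $u$ with values in $U_1$. Player B answers by solving

$$\begin{array}{lll}P_B[u]:& Minimize:& J_1:=\int_0^1G_1(t,y,u,v)\,dt+g_1(y(1))\\ & subject\ to:&\dot y=\varphi(t,y,u,v),\quad v(t)\in U_2\ \ a.e.,\quad y(0)\in C_2,\end{array}$$

after which player C solves

$$\begin{array}{lll}P_C[u,v]:& Minimize:& J_2:=\int_0^1G_2(t,z,u,v,w)\,dt+g_2(z(1))\\ & subject\ to:&\dot z=\psi(t,z,u,v,w),\quad w(t)\in U_3\ \ a.e.,\quad z(0)\in C_3.\end{array}$$

Player A has a cost and a state equation as well, and optimizes over all $u$ and all optimal answers. Here $y\in R^{m_2}$, $z\in R^{m_3}$ and $U_i\subset R^{n_i}$. We assume throughout:

(A1): $C_2,C_3,U_1,U_2,U_3$ are nonempty and compact.

(A2): $\varphi,\psi,G_1,G_2,g_1,g_2$ are measurable in $t$, bounded by $L$, and $L$-Lipschitz in the other variables.

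Only the values of the data near trajectories matter, so linear dynamics and polynomial costs are covered after a cut-off.

In Shao's economic illustration the players are a government, consumers and firms. In such a model one would like to append finitely many state variables, for instance the followers' adjoint arcs, and then treat the government's problem as an ordinary optimal control problem.

For smooth convex followers the maximum principle achieves this. Without convexity, first-order conditions admit nonoptimal responses (Mirrlees (1999)). Ye (1995, 1997), for two levels, and Shao (1999), for three, use the followers' value functions instead; see also Mehlitz and Wachsmuth (2019). These are functionals of the whole control, which is why Shao's Theorem 2.1 allows nonadditive terms $\Lambda_i(u)$. Shao also asserts, without proof, that state-control constraints cannot be avoided in a single-level form of $(TDOP)$. On the other hand, optimality can be certified approximately by Hamilton–Jacobi subsolutions (Vinter (1993), Lasserre et al. (2008)), using more and more coefficients.

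We know of no earlier lower bound for the number of states in such reformulations. The question is a dynamic analogue of the one raised by Yannakakis (1991) for lifts of polytopes. The representability and hardness results of Basu et al. (2021), Bolte et al. (2024) and Sugishita and Carvalho (2026) concern static problems. The bounds of Chow and Tsitsiklis (1989) count operations in dynamic programming, whereas we place no limit on computation.

Our purpose is to find the least number $N(\epsilon)$ of auxiliary states with which a bounded system can accept all optimal responses and stably certify $\epsilon$-optimality. The precise definition is in Section 2. Put

$$d:=\max\{\min(m_2,n_1),\ \min(m_3,n_1+n_2)\}.\tag{1.1}$$

We prove the following.

- Under (A1) and (A2), $N(\epsilon)=O(\epsilon^{-d})$ (Theorem 4.1).
- This order is attained in the worst case over problems with $L=1$. One fixed autonomous problem with $C^1$ data has $N(\epsilon)=\epsilon^{-d+o(1)}$. Indefinite quadratic costs with compact convex constraint sets give arbitrarily large exponents (Theorem 4.2).
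- For the scalar cost $\frac12y^2+v(y-u)$, with $\dot y=0$ and interval constraints, $N(\epsilon)$ has the order $\epsilon^{-1/2}$ (Example 5.3).

The lower bounds require no regularity of the reformulation, and do not depend on its bounds or its stability margin. Thus the nonadditive terms in Shao's formulation cannot in general be traded for finitely many states.

Let $V_1(u)$ and $V_2(u,v)$ be the infima in $P_B[u]$ and $P_C[u,v]$. A *process* is a tuple $\omega=(y,z,u,v,w)$ satisfying the above state equations, initial conditions and control constraints. Its *gap* is

$$\Delta:=\max\{\Delta_1,\Delta_2\},\qquad \Delta_1:=J_1-V_1(u),\qquad\Delta_2:=J_2-V_2(u,v).$$

Shao's single-level problem imposes $\Delta(\omega)\le0$. This is the constraint we try to replace.

## 2. Single-Level Systems

A *single-level system with $N$ states* is a pair of sets $(S,E)$. It imposes on a process $\omega$ and an arc $\xi\in AC([0,1],R^N)$ the constraints

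$$(t,\omega(t),\xi(t),\dot\xi(t))\in S\ \ a.e.,\qquad (e(\omega),\xi(0),\xi(1))\in E,\tag{2.1}$$

where $e(\omega):=(y(0),z(0),y(1),z(1))$. We require only:

(H): There are $R_0>0$ and $\rho\in L^1$ such that $|\zeta|\le R_0$ and $|a|\le\rho(t)$ whenever $(t,\omega,\zeta,a)\in S$.

A process is *accepted* if (2.1) holds for some $\xi$, called a *lift*. It is *$\delta$-accepted* if there is $\xi\in AC$ such that (2.1) holds after each of the values $\xi(t),\xi(0),\xi(1)$ is replaced by a suitable point within distance $\delta$. Neither $\omega$ nor $\dot\xi$ is perturbed.

For $\epsilon>0$, the system is an *$\epsilon$-reduction* if:

(R1): Every process with $\Delta=0$ is accepted.

(R2): For some $\delta>0$, every $\delta$-accepted process has $\Delta\le\epsilon$.

It is an *exact reduction* if it is an $\epsilon$-reduction for every $\epsilon>0$. We write $N(\epsilon)$ for the least number of states of an $\epsilon$-reduction. In our constructions, redundant state bounds needed for (H) are left implicit.

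REMARK. (i) The sets $S,E$ are otherwise arbitrary. Thus (2.1) allows any auxiliary controls, and any state, mixed, complementarity, integer or pointwise semi-infinite constraints. An integral constraint costs one state. Like the value function constraint, a reduction must serve every cost and state equation of player A.

(ii) Some stability requirement is indispensable. Give each process with $\Delta=0$ its own code $\iota(\omega)\in[0,1]$, and let $S$ consist of all points $(t,\omega(t),\iota(\omega),0)$. This system has one state and accepts exactly the processes with $\Delta=0$.

### 2.1. A necessary condition

Let $\omega_1,\dots,\omega_K$ be processes with the same states $(y,z)$. For a step function $\sigma:[0,1]\to\{1,\dots,K\}$, the function $\omega_\sigma(t):=\omega_{\sigma(t)}(t)$ is again a process. We call $\sigma$ *balanced* if it takes each value on a set of measure $1/K$.

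For an $l\times K$ matrix $M$, put

$$\kappa_r(M):=\inf_{\operatorname{rank}B\le r}\ \frac1{lK}\sum_{j,k}|M_{jk}-B_{jk}|.$$

All our lower bounds come from the next theorem.

THEOREM 2.1. *Suppose that a single-level system with $N$ states accepts $\omega_\sigma$ for every balanced $\sigma$. Let $M$ be an $l\times K$ matrix whose rows have sum zero. Then, for all $\delta,\eta>0$, there are a step function $\tau$ and a row $j$ such that $\omega_\tau$ is $\delta$-accepted and*

$$\int_0^1M_{j\tau(t)}\,dt\ \ge\ \kappa_{N+1}(M)-\eta.\tag{2.2}$$

*Consequently, if $\Delta(\omega_\sigma)=0$ for balanced $\sigma$, and $\Delta(\omega_\sigma)\ge\max_j\int_0^1M_{j\sigma(t)}dt$ for all $\sigma$, then every $\epsilon$-reduction with $N$ states satisfies*

$$\epsilon\ge\kappa_{N+1}(M).\tag{2.3}$$

The proof is postponed to Section 5.

REMARK. The proof shows that, on rapidly switching inputs, a nonlinear system enforces no more than $N$ linear conditions at each instant. Li et al. (2014) proved a result of the same spirit for streaming algorithms. The entropy step resembles arguments of Chan et al. (2016), and the last step is the classical chattering construction (Warga (1972)).

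### 2.2. A sufficient condition

Reductions for the two followers can be placed side by side. Hence, here and in Section 3, we consider one follower

$$P[u]:\quad Minimize\ J:=\int_0^1G(t,y,u,v)\,dt+g(y(1)),\quad \dot y=\varphi(t,y,u,v),\ y(0)\in C,\ v(t)\in U',$$

with $y\in R^m$, input $u(t)\in U\subset R^n$, value $V(u)$ and gap $J-V(u)$. For B we have $(m,n)=(m_2,n_1)$. For C the input is $(u,v)$, and $(m,n)=(m_3,n_1+n_2)$.

Fix a cube $D$ containing all trajectories in its interior. Given $C^1$ functions $e_1,\dots,e_N$ on $R^m$, write $W_\xi:=\sum_i\xi_ie_i$. The following is the classical verification argument.

THEOREM 2.2. *Let $\eta\ge0$ and $R_1>0$. Suppose that, whenever $P[u]$ has a solution, there is an arc $\xi$ with $|\xi|,|\dot\xi|\le R_1$ such that, for a.e. $t$ and all $(y',v')\in D\times U'$,*

$$W_{\dot\xi(t)}(y')+\langle\nabla W_{\xi(t)}(y'),\varphi(t,y',u(t),v')\rangle+G(t,y',u(t),v')\ge-\eta,\tag{2.4}$$

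*and*

$$W_{\xi(1)}\le g+\eta\ \text{ on }D,\qquad W_{\xi(0)}\ge V(u)-\eta\ \text{ on }C.\tag{2.5}$$

*Then there is a system with $N+1$ states which is an $\epsilon$-reduction for every $\epsilon>3\eta$.*

PROOF. Add a state $\gamma$ with $\dot\gamma=G(t,y,u,v)$ and $\gamma(0)=0$. Impose the bounds on $\xi,\dot\xi$, together with (2.4) and (2.5), replacing $V(u)$ by $\gamma(1)+g(y(1))$. Optimal processes are accepted.

For a $\delta$-accepted process with cost $J$, (2.4) and (2.5) hold with $J$ in place of $V(u)$ and $\eta':=\eta+O(\delta)$ in place of $\eta$. Integrate (2.4) along any competing pair $(y',v')$ with cost $J'$. This gives

$$J'\ge W_{\xi(0)}(y'(0))-2\eta'\ge J-3\eta'.$$

Hence the gap is at most $3\eta+O(\delta)$. □

REMARK. Suppose that $C,U'$ are convex and that, on $D\times U'$, $\varphi$ is affine and $G,g$ are convex and $C^1$ in $(y,v)$. Given an optimal pair $(y,v)$, let $-\dot p=\varphi_y^{\top}p+G_y$ and $p(1)=\nabla g(y(1))$. By the maximum principle and convexity, the affine functions

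$$y'\mapsto\langle p(t),y'-y(t)\rangle+\int_t^1G\,ds+g(y(1))$$

satisfy (2.4) and (2.5) with $\eta=0$. So the usual adjoint arc gives an exact reduction with $m+2$ states.

## 3. Value Function

We give three approximations of $V$. The size of the first depends on the state dimension.

LEMMA 3.1. *For every integer $q\ge1$, the hypothesis of Theorem 2.2 holds with $N=(2q+1)^m$ and $\eta=c_0/q$, where $c_0$ depends only on $m$, $L$ and $D$.*

PROOF. Extend $\varphi,G,g$ from $D$ by repeated reflection in its faces. They become periodic in $y$, while $L$ and $V$ are unchanged.

Fix $u$, and let $W(t,y)$ be the optimal cost starting from $(t,y)$. By Gronwall's inequality, $W$ is bounded and Lipschitz, with constants depending only on $L$. Almost every $t$ is a Lebesgue point of $s\mapsto(\varphi,G)(s,y,u(s),v)$ for all $(y,v)$ simultaneously, as one sees from (A2) and a countable dense set of $(y,v)$. At such $t$, dynamic programming with a constant control gives

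$$W_t+\langle\nabla W,\varphi(t,y,u(t),v)\rangle+G(t,y,u(t),v)\ge0\qquad(v\in U')\tag{3.1}$$

wherever $W$ is differentiable.

Let $\Theta$ be a product of Jackson kernels (DeVore and Lorentz (1993), Chapter 7). It is a nonnegative trigonometric polynomial of degree at most $q$ in each variable. Over the period cell centered at $0$, it has integral $1$ and first absolute moment $O(1/q)$.

In a real trigonometric basis, write $W(t,\cdot)*\Theta=W_{\xi(t)}$. The coefficients $\xi$ are bounded and Lipschitz, uniformly in $u$. Convolve (3.1) with $\Theta$. Moving $\varphi$ and $G$ outside the convolution produces an error $O(1/q)$, since they are Lipschitz and $\nabla W$ is bounded. This proves (2.4). Finally, $|W*\Theta-W|=O(1/q)$, $W(1,\cdot)=g$, and $W(0,\cdot)\ge V(u)$ on $C$. These give (2.5). □

The size of the second approximation depends on the input dimension. For a Borel partition $A_1,\dots,A_K$ of $U$, define the curve $\mu[u]$ in $R^K$ by

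$$\mu_k[u](t):=\operatorname{meas}\{s\le t:u(s)\in A_k\}.$$

LEMMA 3.2. *Let all $A_k$ have diameter at most $\eta\le1$. There is $\beta>0$ such that*

$$\|\mu[u]-\mu[u']\|_\infty\le\beta\quad\Longrightarrow\quad|V(u)-V(u')|\le c_1\eta,$$

*where $c_1$ depends only on $L$.*

PROOF. All trajectories below lie in a fixed ball. Suppose that $(\varphi,G)(t,\cdot,u(t),\cdot)$ is changed there by at most $h(t)$, with (A2) preserved. By Gronwall's inequality the value changes by $O(\|h\|_{L^1})$. We make three such changes, each at a cost $O(\eta)$.

First, round $u$ and $u'$ to one chosen point of each $A_k$.

Second, replace $\varphi,G$ by their time averages on $T$ equal intervals, with $T\ge1/\eta$. This is legitimate for large $T$, independently of $u,u'$. Indeed, the data are Bochner integrable as maps from $[0,1]$ to the continuous functions on a compact set, so their averages converge in $L^1$.

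Third, put $\beta:=\eta/(KT)$. On each interval, the times spent by $u$ and $u'$ in $A_k$ differ by at most $2\beta$. Change $u'$ on a set of measure at most $2\eta$ so that all these times agree.

Now $u'=u\circ s$ a.e., for a measure-preserving map $s$ which preserves each interval. Given a pair $(y,v)$ for $u$, let $y'$ correspond to $(u',v\circ s)$, with $y'(0)=y(0)$. With the state frozen, the integrals of $(\varphi,G)$ over an interval are the same for the two pairs of controls. Hence $b_i:=|y-y'|(i/T)$ satisfies

$$b_{i+1}\le(1+L/T)b_i+O(T^{-2}).$$

The trajectories, and then the costs, differ by $O(1/T)$. Taking infima and exchanging $u,u'$ finishes the proof. □

The third approximation is for our quadratic examples.

LEMMA 3.3. *Let $\varphi=0$ and $g=0$, let $C$ be a cube, and let $G-\nu|y|^2$ be concave in $y\in C$, where $\nu\ge0$. Divide $C$ into cubes of side $h$, with vertices $y_j$. For every $\epsilon>\nu mh^2/4$ there is an $\epsilon$-reduction with one state for each $y_j$.*

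PROOF. Put $Z(y):=\int_0^1\min_vG(t,y,u(t),v)\,dt$. Then $V(u)=\min_CZ$, and $Z-\nu|y|^2$ is concave. Every $y\in C$ is the mean of a distribution on the vertices of its cube, with variance at most $mh^2/4$. Thus

$$V(u)\ge\min_jZ(y_j)-\nu mh^2/4.$$

Impose $\dot\xi_j=G(t,y,u,v)-\min_{v'}G(t,y_j,u,v')$, $\xi_j(0)=0$ and $\xi_j(1)\le0$. Optimal processes are accepted, and $\delta$-accepted ones satisfy $J\le\min_jZ(y_j)+2\delta$. □

## 4. The Number of States for (TDOP)

We begin with the upper bound.

THEOREM 4.1. *Under (A1) and (A2), for $0<\epsilon\le1$,*

$$N(\epsilon)\le c_2\left(\epsilon^{-\min(m_2,n_1)}+\epsilon^{-\min(m_3,n_1+n_2)}\right),$$

*where $c_2$ depends only on the dimensions, $L$, and a bound for the sets in (A1). The second term can be omitted if $\Delta_2\equiv0$.*

PROOF. It suffices to treat one follower. Theorem 2.2 and Lemma 3.1 give an $\epsilon$-reduction with $O(\epsilon^{-m})$ states. We construct another with $O(\epsilon^{-n})$ states.

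Take a partition as in Lemma 3.2, with $K=O(\eta^{-n})$. The curves $\mu[u]$ form a totally bounded set. Choose inputs $u^1,\dots,u^Q$ such that every $\mu[u]$ lies within $\beta/2$ of some $\mu[u^i]$. Use the $K+2$ states $(\mu,\gamma,\iota)$ and the constraints

$$\dot\mu_k=1_{A_k}(u),\qquad\dot\gamma=G(t,y,u,v),\qquad\dot\iota=0,\qquad\mu(0)=0,\quad\gamma(0)=0,$$

$$\iota\in\{1,\dots,Q\},\qquad|\mu(t)-\mu[u^\iota](t)|\le\beta/2,\qquad\gamma(1)+g(y(1))\le V(u^\iota)+c_1\eta.$$

By Lemma 3.2, optimal processes are accepted.

Let $\delta<\min(1/2,\beta/4)$. For a $\delta$-accepted process, the constant $\iota$ lies within $\delta$ of a unique integer $i$, and $\|\mu[u]-\mu[u^i]\|_\infty\le\beta$. Therefore

$$J\le V(u^i)+c_1\eta+2\delta\le V(u)+2c_1\eta+2\delta.$$

It remains to take $\eta$ equal to a small multiple of $\epsilon$, and $\delta$ small. □

Next we show that no reduction can improve on these constructions in the worst case.

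THEOREM 4.2. *Fix positive dimensions $m_2,m_3,n_1,n_2,n_3$, and let $d$ be given by (1.1).*

*(i) There is $c_3>0$ such that, for every small $\epsilon$, some autonomous problem with $C^\infty$ data, $L=1$, and unit cubes as constraint sets has $N(\epsilon)\ge c_3\epsilon^{-d}$.*

*(ii) There is one autonomous problem with $C^1$ data for which $N(\epsilon)=\epsilon^{-d+o(1)}$ as $\epsilon\to0$. If $d=\min(m_3,n_1+n_2)$, it can be chosen so that B has a unique optimal response to every $u$.*

*(iii) For every $m\ge1$ there is a compact convex set $U_2\subset R^{1+2m}$ such that the problem with $C_2=U_1=[0,1]^m$, $\varphi=0$, $g_1=0$,*

$$G_1=|y|^2+|u|^2+v_0+\langle v_1,y\rangle+\langle v_2,u\rangle,$$

*and zero data for C has $N(\epsilon)=\epsilon^{-m/2+o(1)}$.*

We need sign matrices that are far from low rank. Their existence is a standard counting argument; compare Valiant (1977) and Alon et al. (1985).

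LEMMA 4.3. *For every even $K$ there is a $(K/2)\times K$ matrix $A$ with entries $\pm1$ and zero row sums such that $\kappa_r(A)\ge1/4$ for $1\le r\le K/400$.*

PROOF. Put $l:=K/2$. We may assume $r=\lfloor l/200\rfloor\ge1$. Warren (1968) proved that $a$ real polynomials of degree at most $2$ in $b\le a$ variables have at most $(8ea/b)^b$ sign patterns without zeros. Apply this to the entries of a product of an $l\times r$ and an $r\times l$ matrix. Matrices of order $l$ and rank at most $r$ have at most

$$(4el/r)^{2rl}\le(800e)^{l^2/100}<e^{l^2/8}$$

such patterns.

By Hoeffding's inequality, a random sign matrix differs from a given pattern in at most $l^2/4$ entries with probability at most $e^{-l^2/8}$. So some sign matrix $A'$ differs from every one of these patterns in more than $l^2/4$ entries. Each wrong sign causes an error of at least $1$. Since matrices without zero entries are dense among those of rank at most $r$, we get $\kappa_r(A')\ge1/4$. Take $A:=(A',-A')$. □

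PROOF OF THEOREM 4.2. Let $\chi:R^d\to[0,1]$ be smooth, supported in $(-\frac12,\frac12)^d$, and equal to $1$ near $0$. Divide a cube $Q\subset[0,1]^d$ into $K=q^d$ cubes of side $h$, where $q$ is even. Let $x_1,\dots,x_K$ be their centers. With $A$ from Lemma 4.3, define

$$\Gamma_Q(y,u):=-\sum_{j\le K/2}\ \sum_{k\le K}A_{jk}\,\chi\Big(\frac{y-x_j}h\Big)\chi\Big(\frac{u-x_k}h\Big).$$

The summands have disjoint supports in $Q\times Q$, so derivatives of order $s$ are $O(h^{-s})$. Moreover,

$$\Gamma_Q(0,u)=0,\qquad\sum_k\Gamma_Q(y,x_k)=0,\qquad\Gamma_Q(x_j,x_k)=-A_{jk}.\tag{4.1}$$

Choose a follower for which the maximum in (1.1) is attained, and give the other zero data. Let all constraint sets be unit cubes. The chosen follower has zero dynamics and no terminal cost. Its running cost depends on the state and the input only through their first $d$ coordinates. In the notation of $P[u]$, suppose that for some $\alpha>0$,

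$$\min_vG(y,x_k,v)=\alpha\Gamma_Q(y,x_k)\qquad(y\in[0,1]^d,\ k\le K).\tag{4.2}$$

Let $\omega_k$ have zero states, input $x_k$ (padded with zeros), and a control minimizing $G(0,x_k,\cdot)$. By (4.1), every $\omega_\sigma$ has cost $0$, and this is optimal if $\sigma$ is balanced. Comparison with the constant state $x_j$ gives, for every $\sigma$,

$$\Delta(\omega_\sigma)\ge\alpha\int_0^1A_{j\sigma(t)}\,dt.$$

Now (2.3) and Lemma 4.3 yield

$$N(\epsilon)>K/400-1\qquad\text{whenever }\epsilon<\alpha/4.\tag{4.3}$$

(i) Take $Q=[0,1]^d$ and $G=(c/q)\Gamma_Q$, where $c>0$ is independent of $q$ and so small that (A2) holds with $L=1$. Apply (4.3) with the largest even $q<c/(4\epsilon)$.

(ii) For $s\in\{1,2\}$ and $i\ge1$, put

$$Q_i:=\Big[\frac1{i+1},\frac1i\Big]^d,\quad q_i:=2^i,\quad h_i:=\frac{2^{-i}}{i(i+1)},\quad\alpha_i:=\frac{h_i^s}{i^2},\quad\Gamma:=\sum_i\alpha_i\Gamma_{Q_i}.$$

The series converges in $C^s$. The cubes have disjoint interiors, so $G=\Gamma$ satisfies (4.2) for every pair $(Q_i,\alpha_i)$. Take the largest $i$ with $\alpha_i>4\epsilon$. Since $\alpha_i=2^{-si+o(i)}$, (4.3) gives

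$$N(\epsilon)\ge2^{id}/400-1=\epsilon^{-d/s+o(1)}.\tag{4.4}$$

With $s=1$, this and Theorem 4.1 prove the first assertion.

Suppose that the chosen follower is C. Since $\chi=1$ near $0$, the inputs used above may be moved slightly without affecting the argument. Move them so that their first coordinates, over all $i$ and $k$, are distinct. Together with $0$, these points $(u,v)$ form a compact set which projects injectively to $U_1$. By Tietze's theorem, it lies in the graph of a continuous map $f:U_1\to U_2$.

Every closed set is the zero set of a nonnegative smooth function. Let $G_1(u,v)$ be such a function for this graph, and let $C_2=\{0\}$. Then B's only optimal response is $v=f(u)$. All the processes $\omega_\sigma$ still have $\Delta_1=0$, so (4.4) persists.

(iii) Use the construction for B with $d=m$ and $s=2$. Multiply $\Gamma$ by a positive constant so that $\Gamma-|y|^2-|u|^2$ is concave. Let $U_2$ be the convex hull of the coefficient vectors $(v_0,v_1,v_2)$ of its tangent affine functions at points of $[0,1]^{2m}$. This set is compact, and $\min_vG_1=\Gamma$ on that cube. Hence (4.4) gives the lower bound. Lemma 3.3 with $\nu=1$ gives $N(\epsilon)=O(\epsilon^{-m/2})$. □

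REMARK. (i) The third level changes the answer. If A has a scalar control, every bilevel problem has $N(\epsilon)=O(1/\epsilon)$, whatever the size of the follower. With three levels and a scalar control for A, every positive integer occurs as an exponent, even when B's response is unique.

(ii) We do not determine the worst-case exponent for $C^2$ data. For one follower with $m_2=n_1=m$ and $n_2\ge2m+1$, it lies between $m/2$ and $m$.

Our lower bounds also apply to dual problems, which express $V_1$ as a supremum.

COROLLARY 4.4. *Let $\Delta_2\equiv0$. Let $\tilde V$ be the value function of any problem of the form $P[u]$ with $N$ states, satisfying (A1) and (A2) with any constant. If $|V_1(u)+\tilde V(u)|\le\epsilon$ for all $u$, then $N\ge N(3\epsilon)-1$.*

PROOF. Mark the data of that problem by a tilde. Impose, with an auxiliary control $a\in\tilde U'$,

$$\dot\xi=\tilde\varphi(t,\xi,u,a),\qquad\dot\gamma=G_1(t,y,u,v)+\tilde G(t,\xi,u,a),$$

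$$\xi(0)\in\tilde C,\qquad\gamma(0)=0,\qquad\gamma(1)+g_1(y(1))+\tilde g(\xi(1))\le3\epsilon/2.$$

If $\Delta=0$, then $J_1+\tilde V(u)\le\epsilon$, so the process is accepted. For a $\delta$-accepted process, Filippov's selection lemma gives a measurable $a$ for which both equations hold up to $O(\delta)$. Gronwall's inequality then gives $J_1+\tilde V(u)\le3\epsilon/2+O(\delta)$. Hence $\Delta\le5\epsilon/2+O(\delta)$, and the system is a $3\epsilon$-reduction. □

## 5. Proof of Theorem 2.1

PROOF. Fix $\delta>0$. For a finite family $\mathcal F$ of step functions, let $\mathbb E$ denote the average over $\sigma\in\mathcal F$, and put $\pi_k(t):=\mathbb E\,1_{\{\sigma(t)=k\}}$. We first find many inputs with almost the same lift.

LEMMA 5.1. *For every $\beta>0$ there are a finite nonempty family $\mathcal F$ of balanced step functions and lifts $\xi_\sigma$ of $\omega_\sigma$ such that*

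$$\|\xi_\sigma-\xi_{\sigma'}\|_\infty\le\frac\delta2\quad(\sigma,\sigma'\in\mathcal F),\qquad\int_0^1\sum_k\Big|\pi_k(t)-\frac1K\Big|\,dt\le\beta.\tag{5.1}$$

By (H) and the Arzelà–Ascoli theorem, the set of all lifts is covered by finitely many sets of diameter at most $\delta/2$. Let $Q$ be their number.

For a multiple $n$ of $K$, consider the balanced functions which are constant on each of $n$ equal intervals. Their number is the largest of at most $(n+1)^K$ multinomial coefficients with sum $K^n$. Choose a lift for each. One of the $Q$ sets contains the lifts of a family $\mathcal F$ with

$$|\mathcal F|\ge\frac{K^n}{Q(n+1)^K}.$$

Let $H$ denote entropy, with natural logarithms. Subadditivity gives $\log|\mathcal F|\le n\int_0^1H(\pi(t))\,dt$. Pinsker's inequality states that $(\sum_k|\pi_k-1/K|)^2\le2(\log K-H(\pi))$. Hence the integral in (5.1) is at most

$$\left(\frac{2\log Q+2K\log(n+1)}n\right)^{1/2}.$$

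This tends to $0$ as $n\to\infty$, and Lemma 5.1 follows.

Fix this family, and choose step functions $a_\sigma$ with

$$\sum_{\sigma\in\mathcal F}\|\dot\xi_\sigma-a_\sigma\|_{L^1}\le\delta/8.\tag{5.2}$$

We now change the frequencies of the inputs while keeping the mean velocity.

LEMMA 5.2. *There are a row $j$ and step functions $\lambda_\sigma\ge0$ such that*

$$\sum_\sigma\lambda_\sigma=1,\qquad\sum_\sigma\lambda_\sigma a_\sigma=\mathbb E\,a_\sigma,\tag{5.3}$$

$$\int_0^1\sum_\sigma\lambda_\sigma(t)M_{j\sigma(t)}\,dt\ge\kappa_{N+1}(M)-2\beta\max_{i,k}|M_{ik}|.\tag{5.4}$$

To see this, put $b_k(t):=\mathbb E[a_\sigma(t)1_{\{\sigma(t)=k\}}]\in R^N$. Let $X(t)\subset R^K$ be spanned by $\pi(t)$ and the $N$ rows of the matrix $(b_1(t),\dots,b_K(t))$. Its dimension is at most $N+1$. Writing $M_j$ for the rows of $M$, we therefore have

$$\frac1{lK}\sum_j\operatorname{dist}_{\ell^1}(M_j,X(t))\ge\kappa_{N+1}(M)$$

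for every $t$. After integration, some fixed $j$ satisfies

$$\frac1K\int_0^1\operatorname{dist}_{\ell^1}(M_j,X(t))\,dt\ge\kappa_{N+1}(M).\tag{5.5}$$

By the duality of $\ell^1$ and $\ell^\infty$, there is $\theta(t)\in[-1,1]^K$, orthogonal to $X(t)$, with $\langle\theta(t),M_j\rangle=\operatorname{dist}_{\ell^1}(M_j,X(t))$. Since $X$ is piecewise constant, we can take $\theta$ to be a step function. Set

$$\lambda_\sigma(t):=\frac{1+\theta_{\sigma(t)}(t)}{|\mathcal F|}\ge0.$$

The relations $\sum_k\theta_k\pi_k=0$ and $\sum_k\theta_kb_k=0$ give (5.3).

The left side of (5.4) equals $\int_0^1\sum_k(1+\theta_k)\pi_kM_{jk}\,dt$. By (5.1), replacing $\pi_k$ by $1/K$ changes it by at most $2\beta\max|M_{ik}|$. Since $M_j$ has sum zero, the result of this replacement is the left side of (5.5). This proves Lemma 5.2.

It remains to realize these weights by switching. Partition $[0,1]$ into short intervals $I$ on which all $\sigma,a_\sigma,\lambda_\sigma$ are constant. Split each $I$ into intervals $I_\sigma$ of length $\lambda_\sigma|I|$. For $t\in I_\sigma$, define

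$$\tau(t):=\sigma(t),\qquad\dot\xi(t):=\dot\xi_\sigma(t),\qquad a(t):=a_\sigma(t).$$

Let $\bar\xi:=\mathbb E\,\xi_\sigma$ and $\xi(0):=\bar\xi(0)$.

By (5.3), $a-\mathbb E\,a_\sigma$ has integral zero on every $I$. It is bounded independently of the partition. So, for a fine enough partition,

$$\Big|\int_0^t(a-\mathbb E\,a_\sigma)\,ds\Big|\le\delta/4\qquad(0\le t\le1).$$

By (5.2), both $\|\dot\xi-a\|_{L^1}$ and $\|\dot{\bar\xi}-\mathbb E\,a_\sigma\|_{L^1}$ are at most $\delta/8$. Thus $\|\xi-\bar\xi\|_\infty\le\delta/2$. By (5.1), it follows that $\|\xi-\xi_\sigma\|_\infty\le\delta$ for every $\sigma\in\mathcal F$.

For a.e. $t\in I_\sigma$ we have

$$(t,\omega_\tau(t),\xi_\sigma(t),\dot\xi(t))=(t,\omega_\sigma(t),\xi_\sigma(t),\dot\xi_\sigma(t))\in S.$$

Also $(e(\omega_\tau),\xi_\sigma(0),\xi_\sigma(1))\in E$ for any $\sigma\in\mathcal F$, because the states $(y,z)$ are common. Hence $\omega_\tau$ is $\delta$-accepted.

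By construction, $\int_0^1M_{j\tau(t)}dt$ equals the left side of (5.4). Taking $\beta$ small proves (2.2). Taking $\delta$ from (R2) and letting $\eta\to0$ proves (2.3). □

We close with an explicit example.

EXAMPLE 5.3. Give C zero data, let $U_1=[-1,1]$, and consider

$$\begin{array}{lll}P_B[u]:& Minimize:&\int_0^1\big(\tfrac12y^2+v(y-u)\big)\,dt\\ & subject\ to:&\dot y=0,\quad y(0)\in[-1,1],\quad v(t)\in[-1,1]\ \ a.e.\end{array}$$

We claim that, for every $\epsilon>0$,

$$\frac1{\sqrt{32\epsilon}}-2\ \le\ N(\epsilon)\ \le\ \frac1{\sqrt{2\epsilon}}+2.\tag{5.6}$$

The upper bound is Lemma 3.3 with $\nu=1/2$ and $\lfloor(2\epsilon)^{-1/2}\rfloor+1$ subintervals.

For the lower bound, take an $\epsilon$-reduction with $N$ states, and put

$$K:=4(N+2),\qquad h:=2/K,\qquad y_j:=-1+jh,\qquad u_k:=-1+(k-\tfrac12)h,$$

for $0\le j\le K$ and $1\le k\le K$. Minimizing the integrand over $v$ gives $\Gamma(y,u)=\frac12y^2-|y-u|$. The midpoint rule underestimates the integral of a convex function, so

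$$\frac1K\sum_k|y-u_k|\le\frac12\int_{-1}^1|y-u|\,du=\frac{1+y^2}2,$$

with equality at every $y_j$. Hence all the $y_j$ minimize $\sum_k\Gamma(\cdot,u_k)$. The processes $(y,u,v)=(-1,u_k,1)$ and the matrix

$$M_{jk}:=\Gamma(y_0,u_k)-\Gamma(y_j,u_k)\qquad(1\le j,k\le K)$$

therefore satisfy the hypotheses of (2.3).

Let $\operatorname{rank}B\le N+1$, and append a zero row, with index $0$, to $M$ and $B$. For $1\le i\le K/2$, define

$$(\mathcal DM)_{ik}:=M_{2i,k}-2M_{2i-1,k}+M_{2i-2,k}=h\,1_{\{k=2i-1\text{ or }2i\}}-h^2.$$

Thus the odd columns of $\mathcal D(M-B)$ form a square matrix $h(I-B')$ with $\operatorname{rank}B'\le N+2$. The same holds for the even columns.

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the range of $B'$. Its entries have modulus at most $1$, so

$$\sum_{i,k}|(I-B')_{ik}|\ge\operatorname{tr}\big(\Pi(I-B')\big)=\operatorname{tr}\Pi\ge K/2-N-2=K/4.$$

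The operator $\mathcal D$ at most doubles the sum of the moduli of the entries. Consequently $\sum|M_{jk}-B_{jk}|\ge hK/4=1/2$. By (2.3),

$$\epsilon\ge\frac1{2K^2}=\frac1{32(N+2)^2},$$

which proves (5.6).

In particular, this problem has no exact reduction. By Corollary 4.4, $-V_1$ is not the value function of any finite-dimensional problem satisfying (A1) and (A2). So the elimination of the value functions by explicit integrals, carried out in Example 5.5 of Shao (1999), is impossible here.

REMARK. In $(TDOP)$, player B does not anticipate C, and smooth convex followers have an exact reduction by Section 2.2. This fails if B anticipates C, even for convex quadratic costs. Let C observe $y,u$ and minimize $\int_0^1(w-y+u)^2dt$ over $w(t)\in[0,2]$, so that $w=\max(y-u,0)$. Let B choose the constant state $y\in[-1,1]$ to minimize $\int_0^1(\frac12y^2+y-u-2w)\,dt$, taking this response into account. B's resulting integrand is exactly $\Gamma(y,u)$. The proof of Theorem 2.1 applies unchanged to the processes $(y,u,w)=(-1,u_k,0)$. Hence the lower bound in (5.6) holds for any reduction which certifies $\epsilon$-optimality of B in this nested problem.

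## References

Alon, N., Frankl, P. and Rödl, V. (1985). Geometrical realization of set systems and probabilistic communication complexity, *Proc. 26th IEEE FOCS*, 277-280.

Basu, A., Ryan, C. T. and Sankaranarayanan, S. (2021). Mixed-integer bilevel representability, *Math. Program.*, **185**, 163-197.

Bolte, J., Le, Q.-T., Pauwels, E. and Vaiter, S. (2024). Geometric and computational hardness of bilevel programming, arXiv:2407.12372.

Chan, S. O., Lee, J. R., Raghavendra, P. and Steurer, D. (2016). Approximate constraint satisfaction requires large LP relaxations, *J. ACM*, **63**, Article 34.

Chow, C.-S. and Tsitsiklis, J. N. (1989). The complexity of dynamic programming, *J. Complexity*, **5**, 466-488.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*, Springer, Berlin.

Lasserre, J. B., Henrion, D., Prieur, C. and Trélat, E. (2008). Nonlinear optimal control via occupation measures and LMI-relaxations, *SIAM J. Control Optim.*, **47**, 1643-1666.

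Li, Y., Nguyen, H. L. and Woodruff, D. P. (2014). Turnstile streaming algorithms might as well be linear sketches, *Proc. 46th ACM STOC*, 174-183.

Mehlitz, P. and Wachsmuth, G. (2019). Bilevel optimal control: existence results and stationarity conditions, arXiv:1906.08026.

Mirrlees, J. A. (1999). The theory of moral hazard and unobservable behaviour: Part I, *Rev. Econom. Stud.*, **66**, 3-21.

Shao, Y.-H. (1999). On optimality conditions for trilevel dynamic optimization problems, *Bull. Inform. Cybernet.*, **31**, 117-136.

Sugishita, N. and Carvalho, M. (2026). Decision problems in multilevel linear programming, arXiv:2605.04929.

Valiant, L. G. (1977). Graph-theoretic arguments in low-level complexity, *Lecture Notes in Comput. Sci.*, **53**, 162-176.

Vinter, R. B. (1993). Convex duality and nonlinear optimal control, *SIAM J. Control Optim.*, **31**, 518-538.

Warga, J. (1972). *Optimal Control of Differential and Functional Equations*, Academic Press, New York.

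Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds, *Trans. Amer. Math. Soc.*, **133**, 167-178.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs, *J. Comput. System Sci.*, **43**, 441-466.

Ye, J. J. (1995). Necessary conditions for bilevel dynamic optimization problems, *SIAM J. Control Optim.*, **33**, 1208-1223.

Ye, J. J. (1997). Optimal strategies for bilevel dynamic problems, *SIAM J. Control Optim.*, **35**, 512-531.
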